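# The equational theory of the information algebras of imprecise probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent sets of gambles on a product space form an information algebra and a lattice. We study the identities that hold in all these algebras, for arbitrary finite or infinite possibility sets. The operations allowed are combination, extraction and meet, together with conditioning on an event and the assessment that an event is epistemically irrelevant. We show that a false identity has a counterexample in which each variable takes polynomially many values, so that validity is decidable. For every fixed number of variables, at least two, the problem is complete for the universal theory of the reals. For identities in combination, extraction and meet alone, we prove two further results. Coherent lower previsions satisfy exactly the same ones and, with at least two variables, no finite set of them implies the rest.

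## 1 Introduction and Overview

Casanova, Kohlas & Zaffalon (2021) proved that coherent sets of gambles and coherent lower previsions on a product space satisfy the axioms of an information algebra (Kohlas, 2003), and that in both cases extraction distributes over meets. Their aim was to obtain results on imprecise probabilities from a general algebraic theory. This raises the converse question: which algebraic laws do imprecise probabilities obey, and can axioms capture all of them? We answer this question for identities.

An identity says that two ways of processing information always give the same result. The correctness of message passing on a given join tree is an example. So are marginalization and conditioning properties of models built from irrelevance assessments on given finite partitions. The operations are recalled in Section 2, and the identities are defined in Section 3.

An identity must hold on every product space and for all coherent sets, which need be neither open nor finitely generated. It is therefore not clear that its validity can be tested at all. In Section 4 we show that, if an identity between terms of size $n$ fails anywhere, it fails for finitely generated sets on a space with at most $n^3+6n$ values per variable. In Section 5 we deduce that sets of gambles, lower previsions and polytopes of mass functions satisfy the same identities in combination, extraction and meet. This holds although the usual map from sets of gambles to lower previsions is not a homomorphism, and although the two algebras satisfy different implications.

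Section 6 gives a decision procedure and the exact complexity. Identities contain no numbers, yet with two variables they can express that any given system of strict polynomial inequalities has no positive real solution. For each fixed number of variables, at least two, deciding identities is thus exactly as hard as deciding universal statements about the real field. Finally, in Section 7 we exhibit an identity that does not follow from the axioms of lattice information algebras. We show moreover that no finite list of further identities in the same operations makes those axioms complete.

The closest earlier results concern parts of this structure. For relations, identities are decided by the methods of Chandra & Merlin (1977) and Sagiv & Yannakakis (1980), and with three or more variables they have no finite basis (Hodkinson & Mikulás, 2000). Without extraction, every lattice embeds in a lattice of convex sets (Wehrung & Semenova, 2004). Bergman (2005) showed that the lattices of all, of open bounded, and of compact convex sets in $\mathbb R^n$ have the same identities. Section 5 is an analogue of his result with extraction and without a bound on the dimension.

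Small models obtained by linear algebra are familiar in probability logic (Fagin, Halpern & Megiddo, 1990). There, hardness for the theory of the reals comes from multiplication or independence (Ibeling et al., 2023), neither of which occurs in our hard identities. The use of divisibility by primes to separate identities has a precedent for lattices of submodules (Hutchinson & Czédli, 1978).

## 2 Desirability

Let $I$ be a finite set of variables. A *product space* is a set $\Omega=\prod_{i\in I}\Omega_i$, where the $\Omega_i$ are arbitrary non-empty sets. A gamble is a bounded real function on $\Omega$. We write $\mathcal L$ for the set of all gambles, $\mathcal L^+$ for the non-negative non-zero ones, and $\mathcal L_S$ for those that depend only on the variables in $S\subseteq I$.

**Definition 1 (Coherent set of gambles).** A set $D\subseteq\mathcal L$ is *coherent* if it includes $\mathcal L^+$, does not contain $0$, and is closed under sums and positive multiples (Walley, 1991).

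Let $\Phi(\Omega)$ consist of the coherent sets and $\mathcal L$. Its elements are upward closed: $f\in D$ and $f'\ge f$ imply $f'\in D$. Let $\mathcal C(G)$ be the least element of $\Phi(\Omega)$ that includes $G$. We call it *finitely generated* if $G$ is finite. Combination, meet and extraction are
$$D\cdot D'=\mathcal C(D\cup D'),\qquad D\wedge D'=D\cap D',\qquad \epsilon_S(D)=\mathcal C(D\cap\mathcal L_S).$$
We abbreviate $\epsilon_{\{i\}}$ to $\epsilon_i$.

The information order $\le$ is inclusion. It makes $\Phi(\Omega)$ a lattice whose join is combination, with least element $\mathbf 1=\mathcal L^+$ and greatest element $\mathbf 0=\mathcal L$. By Section 3 of Casanova et al. (2021),
$$\begin{gathered}
\epsilon_S(\mathbf 0)=\mathbf 0,\qquad \epsilon_S(D)\le D,\qquad \epsilon_S(\epsilon_S(D)\cdot D')=\epsilon_S(D)\cdot\epsilon_S(D'),\\
\epsilon_S\circ\epsilon_T=\epsilon_{S\cap T},\qquad \epsilon_I(D)=D,\qquad \epsilon_S(D\wedge D')=\epsilon_S(D)\wedge\epsilon_S(D').
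\end{gathered}\tag{1}$$
By the *axioms of lattice information algebras* we mean (1) together with the axioms of bounded lattices.

One further operator covers both conditioning and irrelevance.

**Definition 2 (Conditional extraction).** Let $A,B\subseteq\Omega$ be non-empty events that depend only on variables outside $S$. We set
$$\epsilon_S^{A,B}(D)=\mathcal C(\{1_Bg: g\in\mathcal L_S,\ 1_Ag\in D\}).$$

Thus $\epsilon_S^{\Omega,\Omega}=\epsilon_S$. The set $\epsilon_S^{A,\Omega}(D)$ is the model for the variables in $S$ after observing $A$. The set $\epsilon_S^{\Omega,B}(D)$ states that the marginal of $D$ on $S$ still applies if $B$ occurs. Irrelevant and independent natural extensions are built by combining such sets (De Cooman & Miranda, 2012). All these operations are monotone, and $\epsilon_S^{A,B}(\mathbf 0)=\mathbf 0$.

**Lemma 1.** *Let $D$ and $D'$ be coherent.*

1. *Let $E=D\cup D'\cup(D+D')$. Then $D\cdot D'=E$ if $0\notin E$, and $D\cdot D'=\mathbf 0$ otherwise.*
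2. *The set $\epsilon_S^{A,B}(D)$ is coherent and equals*
$$\mathcal L^+\cup\{f: f\ge 1_Bg\text{ for some }g\in\mathcal L_S\text{ with }1_Ag\in D\}.$$

*Proof.*

1. The set $E$ includes $\mathcal L^+$ and is closed under sums and positive multiples.
2. The displayed set has the same properties, contains the generators of $\epsilon_S^{A,B}(D)$, and is included in $\epsilon_S^{A,B}(D)$. It remains to exclude $0$. By the assumption on the events, each $g\in\mathcal L_S$ takes all its values on $A$, and also on $B$. If $1_Ag\in D$, then $g$ has a positive value, and hence so has $1_Bg$. ∎

## 3 Terms and Laws

*Terms* are built from symbols $a,b,\dots$ for pieces of information and from the constants $\mathbf 0,\mathbf 1$, using combination, meet and the operators $\epsilon_S^{A,B}$. Here $A$ and $B$ are Boolean expressions in $\Omega$ and event symbols. Each event symbol comes with a set of variables on which it may depend, and the sets used in $\epsilon_S^{A,B}$ must be disjoint from $S$. A term is *basic* if its only unary operators are the $\epsilon_S$.

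We regard a term as a rooted tree and identify a node with its subterm. The *size* of a term is its number of nodes.

An *interpretation* consists of a product space, an element $D_a\in\Phi(\Omega)$ for each symbol $a$, and an event depending only on the permitted variables for each event symbol. We require the events $A,B$ that occur in the terms under consideration to be non-empty. The value of a term $t$ is written $t(D)$.

**Definition 3 (Law).** An inequality $t\le s$ is a *law* if $t(D)\subseteq s(D)$ in every interpretation.

An identity is a pair of inequalities, and $t\le s$ is the identity $s\cdot t=s$. So it suffices to study laws. Taking $I$ finite loses nothing. Two terms mention only finitely many sets of variables, and variables that these sets do not separate can be merged into one.

**Example 1.** Let $B_1,\dots,B_k$ be a partition that depends on variable $1$. The identity
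$$\epsilon_2^{B_1,\Omega}\Big(\epsilon_1(a)\cdot\prod_{j=1}^k\epsilon_2^{\Omega,B_j}(b)\Big)=\epsilon_\emptyset(a)\cdot\epsilon_2(b)$$
expresses that conditioning an irrelevant natural extension returns the marginal from which it was built.

Some hypotheses can be absorbed into a law. To assume that $a$ has support $S$, replace it by $\epsilon_S(a)$. Further, $\epsilon_\emptyset(u)=\mathbf 1$ unless $u=\mathbf 0$. Hence "if $u\ne\mathbf 0$ and $v=\mathbf 0$, then $t\le s$" is equivalent to $t\wedge\epsilon_\emptyset(v)\le s\cdot\epsilon_\emptyset(u)$.

## 4 Small Counterexamples

To refute $t\le s$ we need a gamble that belongs to $t(D)$ and not to $s(D)$. We introduce a finite witness for each of these two facts.

**Definition 4 (Certificate).** A *certificate* for $t$ is a set of *chosen* nodes, with a gamble $h_\nu$ at each chosen node $\nu$. The root is chosen, no leaf $\mathbf 1$ is chosen, and every chosen node $\nu$ satisfies the following.

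1. If $\nu$ is a meet, both children are chosen and carry the gamble $h_\nu$.
2. If $\nu$ is a combination, at least one child is chosen, and the gambles of the chosen children add up either to $h_\nu$ or to $0$.
3. If $\nu=\epsilon_S^{A,B}(\mu)$, then $\mu$ is chosen and $h_\mu=1_Ag$ for some $g\in\mathcal L_S$ such that $g=0$ or $h_\nu\ge1_Bg$.

The certificate is *based on $D$* if $h_\alpha\in D_a$ for every chosen leaf $\alpha$ with symbol $a$.

**Lemma 2.** *The root gamble of a certificate based on $D$ belongs to $t(D)$. Conversely, every $f\in t(D)\setminus\mathcal L^+$ is the root gamble of a certificate based on $D$.*

*Proof.* For the first claim, $h_\nu\in\nu(D)$ follows by induction from the leaves. In the alternatives that involve the zero gamble we have $0\in\nu(D)$, hence $\nu(D)=\mathcal L$.

We prove the converse by induction on $t$. Leaves and meets are immediate. If $t$ is a combination or a conditional extraction with a child of value $\mathbf 0$, we choose only that child and apply the induction hypothesis to the gamble $0\notin\mathcal L^+$. So assume that the children have coherent values.

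For a combination, take $E$ as in Lemma 1. Let $h=0$ if $0\in E$, and $h=f$ otherwise, so that $h\in E\setminus\mathcal L^+$. If $h$ belongs to the value of a child, we choose that child. If not, $h$ is a sum of one gamble from each child. By upward closure neither summand is in $\mathcal L^+$, so the induction hypothesis applies to both.

For $t=\epsilon_S^{A,B}(\mu)$, Lemma 1 gives $g\in\mathcal L_S$ with $f\ge1_Bg$ and $1_Ag\in\mu(D)$. If $1_Ag$ were in $\mathcal L^+$, then so would be $g$, $1_Bg$ and $f$. The induction hypothesis therefore applies to $1_Ag$. ∎

By a *measure* we mean a finitely supported function $m:\Omega\to[0,\infty)$. We write $m(f)=\sum_\omega m(\omega)f(\omega)$, and $\delta_\omega$ for the unit mass at $\omega$.

**Definition 5 (Flow).** A *flow* on $s$ assigns a measure $m_\nu$ to each node, subject to the following.

1. If $\nu=\mu\wedge\mu'$, then $m_\nu=m_\mu+m_{\mu'}$.
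2. If $\nu=\mu\cdot\mu'$, then $m_\nu=m_\mu=m_{\mu'}$.
3. If $\nu=\epsilon_S^{A,B}(\mu)$, then $m_\nu(1_Bg)=m_\mu(1_Ag)$ for all $g\in\mathcal L_S$.
4. If $\nu$ is a leaf $\mathbf 0$, then $m_\nu=0$.

A *scenario* is a flow in which every measure is zero or a unit mass.

Non-negative linear combinations of flows are flows. A *pruning* of $s$ is a term obtained from $s$ by replacing, any number of times, a subterm $u\wedge u'$ by $u$ or by $u'$. Every pruning $s'$ satisfies $s\le s'$.

**Definition 6 (Refutation).** Fix a product space and the events. A *refutation* of $t\le s$ consists of a certificate for $t$, a pruning $s'$ of $s$ without leaves $\mathbf 0$, and a flow on $s'$, such that
$$m_{\rm root}(h_{\rm root})<0\qquad\text{and}\qquad m_\beta(h_\alpha)>0\tag{2}$$
whenever $\beta$ is a leaf of $s'$ and $\alpha$ is a chosen leaf of $t$ with the same symbol.

**Theorem 1.** *Let $s,t$ be terms of size at most $n$. The following are equivalent.*

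1. *The inequality $t\le s$ is not a law.*
2. *It has a refutation on a product space with $|\Omega_i|\le n^3+6n$ for all $i$.*
3. *It fails on such a space for finitely generated sets $D_a$.*

*Proof.* Item 3 trivially implies item 1.

*Item 2 implies item 3.* Let $D_a$ be generated by the gambles $h_\alpha$ at the chosen leaves with symbol $a$. By Lemma 2, $h_{\rm root}\in t(D)$.

For any measure $m$, the set $D[m]=\mathcal L^+\cup\{f:m(f)>0\}$ is coherent. We claim that $\nu(D)\subseteq D[m_\nu]$ at every node of $s'$. At leaves this follows from (2). At combinations it follows from the coherence of $D[m_\nu]$, and at meets from $D[m]\cap D[m']\subseteq D[m+m']$. If $\nu=\epsilon_S^{A,B}(\mu)$ and $1_Ag\in D[m_\mu]$ with $g\in\mathcal L_S$, then either $g\in\mathcal L^+$ or $m_\nu(1_Bg)=m_\mu(1_Ag)>0$. In both cases $1_Bg\in D[m_\nu]$, which proves the claim.

Hence $s(D)\subseteq s'(D)\subseteq D[m_{\rm root}]$. By (2), this last set does not contain $h_{\rm root}$.

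*Item 1 implies item 2.* Take an interpretation and a gamble $f\in t(D)\setminus s(D)$. Then $s(D)$ is coherent and $f\notin\mathcal L^+$. We may assume $f\ne0$, since otherwise $t(D)=\mathcal L$ and we can use $f=-1$. Choose a certificate based on $D$ with root gamble $f$.

If a node has a coherent value, then so have its children, except possibly one child of a meet. Discarding these exceptional children, from the root downwards, gives a pruning $s'$ with $s'(D)=s(D)$ all of whose nodes have coherent values.

To a scenario $m$ on $s'$ associate the vector $v(m)$ with coordinates $-m_{\rm root}(f)$ and $m_\beta(h_\alpha)$, for the pairs $(\beta,\alpha)$ in (2). It has at most $n^2+1$ coordinates. We claim that some convex combination of these vectors is strictly positive in every coordinate.

Suppose not. Separating their convex hull from the open positive orthant gives non-negative numbers $\lambda_0,\lambda_{\beta\alpha}$, not all zero, such that every scenario satisfies
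$$\sum_\beta m_\beta(g_\beta)\le\lambda_0\,m_{\rm root}(f),\qquad\text{where } g_\beta=\sum_\alpha\lambda_{\beta\alpha}h_\alpha.\tag{3}$$
Here $g_\beta=0$ at the leaves $\mathbf 1$. Define gambles at the other nodes of $s'$ by
$$g_{\mu\cdot\mu'}=g_\mu+g_{\mu'},\qquad g_{\mu\wedge\mu'}=\max\{g_\mu,g_{\mu'}\},\qquad g_{\epsilon_S^{A,B}(\mu)}=1_B\,\bar g_\mu,$$
where $\bar g_\mu\in\mathcal L_S$ is given by
$$\bar g_\mu(\omega)=\sup\{g_\mu(\omega'):\omega'\in A,\ \omega'|S=\omega|S\}.$$

For every node $\nu$, point $\omega$ and $\eta>0$, there is a scenario on the subterm $\nu$ with root measure $\delta_\omega$ and $\sum_\beta m_\beta(g_\beta)\ge g_\nu(\omega)-\eta$. This follows by induction, the case of a leaf being trivial:

- At a combination, use such scenarios for both children, with $\eta/2$.
- At a meet, use one for a child attaining the maximum, and the zero flow for the other child.
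- At $\epsilon_S^{A,B}(\mu)$, use one for $\mu$ at a point nearly attaining the supremum if $\omega\in B$, and the zero flow on $\mu$ otherwise.

Together with (3), this has two consequences. First, $g_{\rm root}\le\lambda_0f$. Second, let $\epsilon_S^{A,B}(\mu)$ be a node and $\omega\notin A$. A scenario on $\mu$ with root measure $\delta_\omega$, extended by zero, is a scenario on $s'$ with root measure zero. So $g_\mu(\omega)\le0$, and therefore
$$g_\mu\le1_A\bar g_\mu.\tag{4}$$

Call a node *active* if $\lambda_{\beta\alpha}>0$ for some $\alpha$ and some leaf $\beta$ of its subterm. At inactive nodes $g_\nu=0$. We show by induction that $g_\nu\in\nu(D)$ at active nodes.

- At leaves and combinations, this follows from closure under sums and positive multiples.
- Let $\nu=\mu\wedge\mu'$ with $\mu$ active. Then $g_\nu\ge g_\mu$ belongs to the coherent set $\mu(D)$, so it is non-zero. It also dominates $g_{\mu'}\in\mu'(D)\cup\{0\}$, and hence belongs to $\mu'(D)$.
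- Let $\nu=\epsilon_S^{A,B}(\mu)$. By (4), $1_A\bar g_\mu\in\mu(D)$, and so $g_\nu\in\nu(D)$.

If the root is active, we obtain $\lambda_0f\in s(D)$. This is impossible, since $s(D)$ contains neither $0$ nor $f$. If the root is inactive, then $\lambda_0>0$ and $f\ge0$, contrary to $f\notin\mathcal L^+\cup\{0\}$. This proves the claim.

By Carathéodory's theorem, a convex combination of at most $n^2+2$ scenarios satisfies (2). These scenarios involve at most $n(n^2+2)$ points. Add a point from each of the at most $4n$ events $A,B$ occurring in $s$ and $t$, and let $\Omega'_i$ be the set of $i$-th coordinates of all these points. Restrict the events and the gambles of the certificate to $\prod_i\Omega'_i$. The events remain non-empty, and all conditions of Definitions 4–6 are preserved. ∎

## 5 Lower Previsions

In this section all terms are basic. Let $\underline\Phi(\Omega)$ consist of the coherent lower previsions on $\mathcal L$ and the constant $+\infty$. Combination is the natural extension of the pointwise maximum, or $+\infty$ if no coherent lower prevision dominates that maximum. Meet is the pointwise minimum. Extraction is the natural extension of the restriction to $\mathcal L_S$. The map
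$$\tau(\underline P)=\mathcal L^+\cup\{f:\underline P(f)>0\}$$
is an embedding of information algebras from $\underline\Phi(\Omega)$ into $\Phi(\Omega)$ (Casanova et al., 2021, Section 7). By its definition it also preserves binary meets.

On a finite space we describe a lower prevision by the cone $K$ of non-negative multiples of the mass functions that dominate it. The element $\mathbf 0$ becomes $\{0\}$, and $\mathbf 1$ becomes the cone of all measures. The operations become
$$K\cdot K'=K\cap K',\qquad K\wedge K'=K+K',$$
$$\epsilon_S(K)=\{m: m\text{ has the same marginal on }S\text{ as some }m'\in K\}.$$
Polyhedral cones, which correspond to polytopes of mass functions, form a subalgebra. The information order is now reverse inclusion, so $t\le s$ means $s(K)\subseteq t(K)$. Moreover, $m\in s(K)$ if and only if $m$ is the root measure of a flow on $s$ whose measure at each leaf with symbol $a$ lies in $K_a$.

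**Theorem 2.** *For basic terms $s,t$, the following are equivalent.*

1. *The inequality $t\le s$ is a law.*
2. *It holds in $\underline\Phi(\Omega)$ for every product space $\Omega$.*
3. *It holds for polyhedral cones on every finite product space.*

*Proof.* Item 1 implies item 2 through $\tau$, and item 3 is a special case of item 2.

Suppose that $t\le s$ is not a law, and take a refutation on a finite space. Let $K_a$ be the cone generated by the measures $m_\beta$ at the leaves of $s'$ with symbol $a$, or $\{0\}$ if there is no such leaf. Then $m_{\rm root}\in s'(K)\subseteq s(K)$.

We show by induction that $m(h_\nu)>0$ for every chosen node $\nu$ of $t$ and every non-zero $m\in\nu(K)$.

- At a leaf with a symbol this follows from (2), and at a leaf $\mathbf 0$ it is vacuous.
- At a meet, $m$ is a sum of measures from the two children, not both zero.
- At a combination, $m$ is positive on the sum of the gambles of the chosen children. This sum is therefore not $0$, so it is $h_\nu$.
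- At $\nu=\epsilon_S(\mu)$, some non-zero $m'\in\mu(K)$ has the same marginal on $S$ as $m$. Since $h_\mu\in\mathcal L_S$, we get $m(h_\mu)=m'(h_\mu)>0$. So $h_\mu\neq0$, and therefore $h_\nu\ge h_\mu$.

As $m_{\rm root}(h_{\rm root})<0$, we conclude that $m_{\rm root}\notin t(K)$. ∎

The theorem does not extend from identities to implications. The following example uses the property by which Bergman (2005) separates compact from arbitrary convex sets.

**Example 2.** Lower previsions satisfy the implication
$$a\wedge b=a\wedge c\ \Rightarrow\ a\wedge b=a\wedge(b\cdot c).$$
Indeed, an extreme point of the credal set of $a\wedge b=a\wedge c$ lies in that of $a$, or else in those of both $b$ and $c$. The Krein–Milman theorem gives the conclusion.

Now let $\Omega$ have three points and let $D^+=\{f:\sum_\omega f(\omega)>0\}$. For a non-zero gamble $g$ with sum zero, $D_g=D^+\cup\{\lambda g:\lambda>0\}$ is coherent. If $g,h$ are two linearly independent such gambles, then $D_g\wedge D_h=D_g\wedge D_{-h}=D^+$. However, $D_g\wedge(D_h\cdot D_{-h})=D_g$.

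## 6 The Decision Problem

We first show that basic laws can express polynomial inequalities. In this section and the next, $1$ and $2$ denote two distinct variables of $I$.

**Theorem 3.** *Let $|I|\ge2$. Let $q_1,\dots,q_k$ be polynomials in $r_1,\dots,r_d$, written as signed sums of products of indeterminates. One can construct in polynomial time basic terms $s,t$ such that $t\le s$ is a law if and only if no $r\in(0,\infty)^d$ satisfies $q_j(r)>0$ for all $j$.*

*Proof.* We pass from the polynomials to a linear system with parameters, and from this system to terms.

*The linear system.* Add a parameter $r_0>0$. We consider non-negative unknowns $z_e$, for $e$ in a finite set $E$, and equations of the form
$$z(L)=r_i\,z(R),\tag{5}$$
where $L,R\subseteq E$ are disjoint and $z(L)=\sum_{e\in L}z_e$. A plain equation $z(L)=z(R)$ can be expressed by $z(L)=r_0z_e$ and $z(R)=r_0z_e$, with a new unknown $z_e$.

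Start with unknowns $y_0,y_1,\dots,y_k$. For each occurrence of a product $r_{i_1}\cdots r_{i_l}$ in $q_j$, add new unknowns $u_0,\dots,u_l$ and the equations
$$u_0=y_j,\quad u_1=r_{i_1}u_0,\quad\dots,\quad u_l=r_{i_l}u_{l-1}.$$
Finally, require that $y_0$ plus the sum of the last unknowns $u_l$ of the products with positive sign equals the corresponding sum for the products with negative sign.

A solution is a linear function of $(y_1,\dots,y_k)\ge0$, and the only condition on this vector is $\sum_jy_jq_j(r)\le0$. So a non-zero solution exists exactly when $q_j(r)\le0$ for some $j$.

With $\theta_i=r_i/(1+r_i)$, equation (5) becomes
$$(1-\theta_i)\,z(L)=\theta_i\,z(R).\tag{6}$$
The set of $\theta\in[0,1]^{d+1}$ for which the system (6) has a non-zero solution is closed, because solutions can be normalized to sum one. It thus suffices to find terms such that $t\le s$ is a law if and only if this set is the whole cube.

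*The terms.* For $e\in E$, let $x_e$ be $\epsilon_1$ applied to a new symbol. Put $x_L=\bigwedge_{e\in L}x_e$, with $x_\emptyset=\mathbf 0$. For each $i$, let each of $c_i,c_i',c_i''$ be $\epsilon_2$ applied to a new symbol. To the equation with data $(L,R,i)$ associate
$$t_{L,R,i}=x_{E\setminus(L\cup R)}\wedge\epsilon_1\Big(c_i\cdot\big((x_L\cdot c_i')\wedge(x_R\cdot c_i'')\big)\Big),$$
and set
$$s=\prod_{e}\epsilon_\emptyset(x_e)\cdot\prod_i\epsilon_\emptyset\big(c_i\cdot(c_i'\wedge c_i'')\big),\qquad t=\epsilon_\emptyset\Big(\prod_{(L,R,i)}t_{L,R,i}\Big).$$
By Theorem 2 we may work with polyhedral cones on finite spaces. Both $s$ and $t$ take only the values $\mathbf 0$ and $\mathbf 1$.

*Suppose the system has only the zero solution for some $\theta$.* Take $\Omega_1=E$, $\Omega_2=\{0,1\}$, and singletons for the other variables. Let $x_e$ be the cone of measures concentrated on $\omega_1=e$. Let $c_i'$ and $c_i''$ be the cones of measures concentrated on $\omega_2=0$ and on $\omega_2=1$, respectively. Let $c_i$ consist of the measures whose marginal on variable $2$ is a multiple of $(\theta_i,1-\theta_i)$.

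Then $s=\mathbf 1$. The marginal $z$ on variable $1$ of any measure in $t_{L,R,i}$ satisfies (6), so $t=\mathbf 0$. Hence $t\le s$ fails.

*Suppose the system has a non-zero solution for every $\theta$.* Consider any cones for which $s=\mathbf 1$. Choose a measure $p_e$ of mass one in each $x_e$. Choose $m_i'$ in $c_i'$ and $m_i''$ in $c_i''$ whose sum has mass one and lies in $c_i$. Let $\theta_i$ be the mass of $m_i'$, and let $z$ be a non-zero solution for this $\theta$. Write $m_L=\sum_{e\in L}z_ep_e$.

Fix an equation $(L,R,i)$ and put $\lambda=z(L)+z(R)$. By (6), $m_L$ and $\lambda m_i'$ have the same mass. So some measure $w'$ has the marginal of $m_L$ on variable $1$ and the marginal of $\lambda m_i'$ on variable $2$. By (1), membership in $x_L$ depends only on the marginal on variable $1$. Hence $w'$ lies in $x_L\cdot c_i'$. In the same way, $m_R$ and $\lambda m_i''$ give a measure $w''$ in $x_R\cdot c_i''$.

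The sum $w'+w''$ lies in $c_i$ and has the marginal of $m_L+m_R$ on variable $1$. Therefore the non-zero measure $m_E$ lies in $t_{L,R,i}$. This holds for every equation, so $t=\mathbf 1$. ∎

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of polynomial inequalities with integer coefficients has a real solution. Their complements form $\forall\mathbb R$, and $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\mathrm{PSPACE}$ (Canny, 1988).

We use the following theorem (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). Given a prescribed orientation, clockwise or anticlockwise, for every triple from a finite list of points, it is $\exists\mathbb R$-complete to decide whether the points can be placed in the plane with these orientations.

**Theorem 4.**

1. *Given $I$ and terms $s,t$, it is decidable whether $t\le s$ is a law.*
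2. *For each fixed $I$ with $|I|\ge2$, this problem is $\forall\mathbb R$-complete. The same holds for its restriction to basic terms, and hence for the identities of coherent lower previsions.*

*Proof.*

1. By Theorem 1 we have to look for a refutation on a space of bounded size. There are finitely many choices for the sizes of the $\Omega_i$, the events, the chosen nodes and the pruning. For each choice, Definitions 4–6 form a Boolean combination of conditions of degree at most two on the values of the gambles and measures. Its solvability is decidable (Tarski, 1951).

2. For fixed $I$ the space has polynomially many points. The discrete choices then take polynomially many bits, which switch the individual conditions on or off. Representing each bit by a real unknown with $x^2=x$ gives one existential formula of polynomial size. So the problem is in $\forall\mathbb R$.

   For hardness, note that an orientation prescribes the sign of a determinant, which is a signed sum of six products of coordinates. By translation, all coordinates can be taken positive. Theorem 3 thus reduces non-realizability of the orientations to the validity of a basic inequality. The statement on lower previsions follows from Theorem 2. ∎

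For comparison, the basic identities of set algebras are in coNP for fixed $I$. There a counterexample needs only one point for each node of $s$, and no numbers are involved.

## 7 The Problem of Axiomatization

In this section all terms are basic and $|I|\ge2$. For a prime $p$, take symbols $c$ and $a_j,b_j$ with $j\in\mathbb Z_p$, and define
$$s_p=\epsilon_1(c)\cdot\Big(\Big(\prod_j\epsilon_1(a_j)\Big)\wedge\Big(\prod_j\epsilon_1(b_j)\Big)\Big),$$
$$t_p=\epsilon_1\Big(\prod_{k\in\{0,1\}}\ \bigwedge_j\big(\epsilon_1(c)\cdot(a_j\wedge b_{j+k})\big)\Big).$$

**Lemma 3.** *The inequality $t_p\le s_p$ is a law.*

*Proof.* By Theorem 2 we may work with cones. All marginals in this proof are on variable $1$. Let $m\in s_p(K)$. Then $m\in\epsilon_1(K_c)$ and $m=m'+m''$, where for each $j$ some $u_j\in K_{a_j}$ has the marginal of $m'$ and some $v_j\in K_{b_j}$ has the marginal of $m''$. Each $u_j+v_{j+k}$ has the marginal of $m$, so it lies in $\epsilon_1(K_c)$. The measure
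$$\frac1p\sum_j(u_j+v_j)=\frac1p\sum_j(u_j+v_{j+1})$$
therefore lies in both factors inside $t_p$. It has the marginal of $m$, so $m\in t_p(K)$. ∎

This proof uses a fair die with $p$ faces. We now construct algebras in which division by $p$ is not available.

For finite non-empty sets $X,Y$, let $M(X,Y)$ consist of the sets of rational-valued measures on $X\times Y$ that contain $0$ and are closed under addition. We call them *monoids*. Combination is intersection, meet is sum, $\mathbf 0=\{0\}$, and $\mathbf 1$ is the set of all rational measures.

Let $\operatorname{cyl}(K)$ be the set of rational measures whose marginal on $X$ is that of a member of $K$. Let $\operatorname{test}(K)$ be $\mathbf 0$ if $K=\mathbf 0$, and $\mathbf 1$ otherwise. We interpret extraction by
$$\epsilon_S=\begin{cases}\text{the identity}&\text{if }1,2\in S,\\ \operatorname{cyl}&\text{if }1\in S,\ 2\notin S,\\ \operatorname{test}&\text{if }1\notin S.\end{cases}\tag{7}$$
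The monoids closed under division by all positive integers prime to $p$ form a subalgebra $M_p(X,Y)$.

**Lemma 4.** *The algebra $M_p(\{0,1\},\mathbb Z_p)$ satisfies the axioms of lattice information algebras, but not $t_p\le s_p$.*

*Proof.* The axioms are immediate from the definitions, except for $\operatorname{cyl}(K+K')\subseteq\operatorname{cyl}(K)+\operatorname{cyl}(K')$. If the marginal of a measure is the sum of two rational marginals, we split the measure above each $x\in X$ in the corresponding proportion. This proves the inclusion.

Let $a_j$, $b_j$ and $c$ be the elements of $M_p$ generated by $\delta_{(0,j)}$, by $\delta_{(1,j)}$ and by $m=\delta_{(0,0)}+\delta_{(1,0)}$, respectively. Then $m$ lies in $s_p$.

Suppose that $m$ lies in $t_p$. Then both factors inside $t_p$ contain a measure $\sum_j(u_j\delta_{(0,j)}+v_j\delta_{(1,j)})$ with $\sum_ju_j=1$. Its coefficients have denominators prime to $p$. The first factor forces $u_j=v_j$, and the second forces $u_j=v_{j+1}$. So every $u_j$ equals $1/p$, a contradiction. ∎

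In particular, $t_2\le s_2$ does not follow from the axioms. To go further we show that each single law holds in $M_p$ for almost all $p$. This needs two preparations.

**Lemma 5.** *Every basic law holds for real polyhedral cones of measures on $X\times Y$, with extraction interpreted as in (7).*

*Proof.* Identify $Y$ with a cyclic group. Take $\Omega_1=X\times Y$, $\Omega_2=Y$, singletons for the other variables, and $\pi((x,y),y')=(x,y'-y)$. Map a cone $K$ to the cone $K^*$ of measures on $\Omega$ whose image under $\pi$ lies in $K$. This map is injective and preserves the constants and intersections. It preserves sums, by proportional splitting on the fibres of $\pi$.

A measure on $\Omega_1$ is the marginal of a member of $K^*$ exactly when its marginal on $X$ is that of a member of $K$. Indeed, in that case we can couple it with this member, written in coordinates $(x,u)$, so that the values of $x$ agree, and put $y'=y+u$.

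If $K\ne\{0\}$, every measure on $\Omega_2$ is the marginal of a member of $K^*$. To see this, couple it with a member of $K$ of the same mass and put $y=y'-u$.

So the map carries the operators (7) to the usual extractions, and Theorem 2 applies. ∎

**Lemma 6.** *Every rational flow on a basic term is a sum of positive rational multiples of non-zero scenarios.*

*Proof.* If the root measure is zero, the whole flow is zero and the sum is empty. Otherwise choose a point in its support and follow it downwards. At a combination, pass the point to both children. At a meet, pass it to one child whose support contains it. At $\epsilon_S$, replace it by a point of the child's support that agrees with it on $S$.

This gives a scenario. Subtract the largest multiple of it that leaves all measures non-negative. Some support becomes smaller, and we conclude by induction. ∎

**Lemma 7.** *For every basic law $t\le s$ there is a positive integer $N$ with the following property. For all $X,Y$ and all $K_a\in M(X,Y)$, if $m\in s(K)$, then $Nm\in t(K)$.*

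*Proof.* Delete from both terms the extractions that act as the identity. A *weak flow* on $s$ is defined like a flow, reading $\operatorname{cyl}$ as extraction to $X$, except that at $\nu=\operatorname{test}(\mu)$ we only require that $m_\nu\neq0$ implies $m_\mu\ne0$. For monoids and for cones alike, the members of $s(K)$ are the root measures of the weak flows whose leaf measures lie in the corresponding $K_a$. For monoids, all measures are understood to be rational.

Let $0\ne m\in s(K)$ and fix such a weak flow. We show that it is the image of one of finitely many integer weak flows.

Cut the edge below each test node, and regard that node as a leaf $\mathbf 1$ of the upper piece. Apply Lemma 6 to every piece, and group the scenarios by the set $w$ of nodes at which they are non-zero. We obtain a family $W$ of sets of nodes and a decomposition
$$m_\nu=\sum_{w\in W}m^w_\nu,\qquad\text{with } m_\nu^w\neq0\text{ exactly when }\nu\in w.$$

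Let $\ell(\nu)$ be the node reached from $\nu$ by moving to the parent for as long as that parent is a combination or a meet. In a scenario the point changes only below a node $\operatorname{cyl}$, and its $X$-coordinate never changes. So for fixed $w$, the measures $m_\nu^w$ with $\nu\in w$ have the same marginal on $X$ and satisfy $m^w_\nu=m^w_{\ell(\nu)}$.

Let $V$ be the set of nodes of $s$. On $W\times V$ define
$$e_\nu=\sum_{w\in W:\ \nu\in w}\delta_{(w,\ell(\nu))}.$$
These measures form a weak flow. Indeed, a set $w$ contains a combination or a node $\operatorname{cyl}$ exactly when it contains any given child of it. It contains a meet exactly when it contains one of the two children, and it never contains both. The condition at test nodes holds because $e_\nu=0$ exactly when $m_\nu=0$.

Let $H_a$ be the monoid, and $\bar H_a$ the real cone, generated by the $e_\beta$ at the leaves with symbol $a$. By Lemma 5,
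$$e_{\rm root}\in s(\bar H)\subseteq t(\bar H).$$
For every term $u$, the cone $u(\bar H)$ is rational polyhedral, and each of its rational members has a positive integer multiple in $u(H)$. This follows by induction on $u$, because a solvable rational system of linear inequalities has a rational solution. Hence $N_We_{\rm root}\in t(H)$ for a positive integer $N_W$ that depends only on $s$, $t$ and $W$.

Now define a linear map $\varphi$ from rational measures on $W\times V$ to rational measures on $X\times Y$. It sends $\delta_{(w,\nu)}$ to $m^w_\nu$ if $\nu\in w$. If $\nu\notin w$, it sends $\delta_{(w,\nu)}$ to $m^w_{\nu'}$, where $\nu'$ is the top node of $w$.

Then $\varphi(e_\nu)=m_\nu$, so $\varphi(H_a)\subseteq K_a$. The map sends non-zero measures to non-zero measures. It sends measures with equal marginals on $W$ to measures with equal marginals on $X$. By induction, $\varphi(u(H))\subseteq u(K)$ for every term $u$, and therefore $N_Wm\in t(K)$.

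Only finitely many families $W$ can occur. We take for $N$ the product of the corresponding $N_W$. ∎

**Theorem 5.** *Let $|I|\ge2$. The identities in combination, meet, extraction, $\mathbf 0$ and $\mathbf 1$ that hold for coherent sets of gambles on all product spaces do not follow from any finite number of them. The same is true for coherent lower previsions.*

*Proof.* Take finitely many basic laws, and a prime $p$ that divides none of the integers $N$ given for them by Lemma 7. The elements of $M_p(\{0,1\},\mathbb Z_p)$ are closed under division by these integers, so all the given laws hold in this algebra. By Lemmas 3 and 4, the law $t_p\le s_p$ fails there, and so does not follow from them. The last statement follows from Theorem 2. ∎

## 8 Outlook

An identity in the operations considered here needs to be proved only for finitely generated sets of gambles on finite spaces. It then holds for all coherent sets on all product spaces. Its validity can be decided, although for the basic operations no finite list of identities replaces the numerical theory.

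Our treatment of conditioning and irrelevance refers to a finite list of events named in the term. The assessment that a whole variable is irrelevant, with no bound on its number of values, is not a term in this sense. Neither is the strong product. We do not know whether identities remain decidable with these operations. Theorem 5 also leaves open whether a finite axiomatization exists in a larger language.

Finally, the proof of Theorem 1 passes to a small product of subsets, and so relies on the multivariate model. For questions described by general families of partitions (Kohlas, Casanova & Zaffalon, 2021), such a restriction need not preserve the relations between the partitions. That case requires a further argument.

## References

Bergman, G. M. 2005. On lattices of convex sets in $\mathbb R^n$. *Algebra Universalis*, **53**, 357–395.

Canny, J. 1988. Some algebraic and geometric computations in PSPACE. In: *Proceedings of the 20th ACM Symposium on Theory of Computing*.

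Casanova, A., Kohlas, J., & Zaffalon, M. 2021. *Information algebras in the theory of imprecise probabilities*. arXiv:2102.13368.

Chandra, A. K., & Merlin, P. M. 1977. Optimal implementation of conjunctive queries in relational data bases. In: *Proceedings of the 9th ACM Symposium on Theory of Computing*.

De Cooman, G., & Miranda, E. 2012. Irrelevant and independent natural extension for sets of desirable gambles. *Journal of Artificial Intelligence Research*, **45**, 601–640.

Fagin, R., Halpern, J. Y., & Megiddo, N. 1990. A logic for reasoning about probabilities. *Information and Computation*, **87**, 78–128.

Hodkinson, I., & Mikulás, Sz. 2000. Axiomatizability of reducts of algebras of relations. *Algebra Universalis*, **43**, 127–156.

Hutchinson, G., & Czédli, G. 1978. A test for identities satisfied in lattices of submodules. *Algebra Universalis*, **8**, 269–309.

Ibeling, D., Icard, T., Mierzewski, K., & Mossé, M. 2023. *Probing the quantitative–qualitative divide in probabilistic reasoning*. arXiv:2307.05659.

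Kohlas, J. 2003. *Information Algebras: Generic Structures for Inference*. Springer.

Kohlas, J., Casanova, A., & Zaffalon, M. 2021. *Information algebras of coherent sets of gambles in general possibility spaces*. arXiv:2105.12037.

Matoušek, J. 2014. *Intersection graphs of segments and $\exists\mathbb R$*. arXiv:1406.2636.

Mnëv, N. E. 1988. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: *Topology and Geometry: Rohlin Seminar*. Lecture Notes in Mathematics, vol. 1346. Springer.

Sagiv, Y., & Yannakakis, M. 1980. Equivalences among relational expressions with the union and difference operators. *Journal of the ACM*, **27**, 633–655.

Shor, P. W. 1991. Stretchability of pseudolines is NP-hard. In: *Applied Geometry and Discrete Mathematics*. American Mathematical Society.

Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

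Walley, P. 1991. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.

Wehrung, F., & Semenova, M. V. 2004. Sublattices of lattices of convex subsets of vector spaces. *Algebra and Logic*, **43**, 145–161.
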